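# On the Training Prompt Length Barrier of Transformers for In-Context Classification of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-layer transformer trained on length-$N$ prompts from Gaussian mixtures is known to come within $O(1/N)$ of the weights of linear discriminant analysis (LDA). This work determines when that bias can be removed. For binary classification with an independently drawn query, there is a threshold at dimension three. If $d\ge3$, the bias is $\Theta(1/N)$ under every nondegenerate distribution of equal-norm tasks with finite moments. If $d\le2$, then for every $N\ge2$ some task distribution makes it zero. We find the optimal leading constant, and prove an $\Omega(c/N)$ bound for a large number $c$ of classes. We then show that the barrier comes from the independence of the query. If the query is copied from the prompt, gradient descent converges linearly to exactly the LDA weights, even with two demonstrations per prompt and one antipodal training task. Variants cover arbitrary means and any number of classes.

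## 1 Introduction

Transformers can solve a new task from demonstrations in their prompt (Brown et al., 2020; Garg et al., 2022). A recurring finding in the theory of this in-context learning (ICL) is that short training prompts leave an error that long test prompts cannot repair. For linear regression, Zhang et al. (2024) read this error from a closed form for the trained weights.

For classification there is no such closed form in general. Shen et al. (2025) trained a single-layer linear transformer on Gaussian mixtures with $c$ classes and covariance $\Lambda$. They showed that gradient descent converges to within $O(1/N)$ of the LDA weights $c\Lambda^{-1}$, and that the inference error at test length $M$ is $O(1/N+1/\sqrt M)$. They concluded that the training length limits the ICL ability of the model, and asked whether their assumptions on the prompts can be relaxed.

Their bounds are upper bounds for one task distribution. They leave open whether the $1/N$ term is really present, and whether better training data could cancel it. Cancellation is plausible, because the prompt supplies a noisy covariate to a logistic model, and such noise can bias a coefficient in either direction (Stefanski and Carroll, 1985). Other analyses of this architecture bound misclassification rates (Frei and Vardi, 2025; Magen and Vardi, 2025; Yoon and Yun, 2026) or predict calibration for an isotropic ensemble (Rysmakhanov et al., 2026). Appendix A gives a fuller comparison.

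We make three contributions.

- **A universal lower bound.** For $d\ge3$, the binary model with the LDA weights is overconfident on every equal-norm task, at every prompt length. No mixture of such tasks can therefore train it to these weights. For $d\le2$ some mixture does (Theorem 3.2).
- **The size of the barrier.** We find the smallest leading constant over task distributions of bounded separation (Theorem 3.3). The binary rates of Shen et al. are tight in every dimension, and their multi-class weight bound $c/N$ is attained for large $c$ (Corollary 3.7, Theorem 4.1).
- **Training with no barrier.** Building the query from the demonstrations makes the minimizer exactly $c\Lambda^{-1}$ at constant prompt length, with no need for task diversity (Theorems 3.5 and 4.2). In the binary case, the number of labeled examples needed for accuracy $\epsilon$ drops from $\Omega(\epsilon^{-3})$ to $O(\epsilon^{-2})$ (Corollary 3.8).

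## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The sigmoid is $\sigma$, and $Z$ is a standard normal variable. Unless shown explicitly, constants may depend on $d$, $c$, $\Lambda$ and the task distribution.

### 2.1 Single-layer transformer

We use the sparse linear attention model of Shen et al. (2025), with parameter $W\in\mathbb R^{d\times d}$. On a prompt $(x_1,y_1,\dots,x_N,y_N,x_{\mathsf q})$ it outputs

$$
\widehat y_{\mathsf{out}}=\sigma\Big(\frac1\rho\sum_{i=1}^N y_ix_i^\top Wx_{\mathsf q}\Big)
\quad\text{or}\quad
\widehat y_{\mathsf{out}}=\mathrm{softmax}\Big(\frac1\rho\sum_{i=1}^N y_ix_i^\top Wx_{\mathsf q}\Big).
$$

The first form is for labels in $\{\pm1\}$, where $c=2$. The second is for one-hot labels in $\mathbb R^c$. The normalization $\rho$ is the number of demonstrations unless stated otherwise. We describe the weights by

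$$A=\Lambda^{1/2}W\Lambda^{1/2}/c .$$

The LDA weights correspond to $A=I$. In the notation $W=c(\Lambda^{-1}+G)$ of Shen et al., $A-I=\Lambda^{1/2}G\Lambda^{1/2}$.

### 2.2 In-context learning framework

A task is a list of class means $\mu_k$. A sample from it has a uniform label, and an input from $\mathsf N(\mu_k,\Lambda)$ when the class is $k$. Training tasks are drawn from a distribution $\pi$, with $\Lambda\succ0$ fixed.

We call a query *fresh* if it is an independent sample from the task. Let $L_N$ be the expected cross-entropy loss with $N$ demonstrations and a fresh query, and let $A_N$ be its minimizer.

A task has *equal norms* if $\mu_k^\top\Lambda^{-1}\mu_k$ does not depend on $k$. At test time we fix such a task and a query, and draw $M$ demonstrations. The inference error $\Delta$ is the largest difference between a predicted class probability and the true conditional probability given the query.

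## 3 In-context binary classification

Let $\mu_0,\mu_1$ be the means for the labels $-1,+1$. Define

$$
m=\tfrac12\Lambda^{-1/2}(\mu_1-\mu_0),\qquad b=\tfrac12\Lambda^{-1/2}(\mu_1+\mu_0),\qquad r=\|m\|,\qquad \beta=\|b\|.
$$

The task has equal norms exactly when $m\perp b$. We call it *antipodal* when $b=0$.

### 3.1 Training procedure with fresh queries

**Definition 3.1.** A task distribution is *admissible* if $m\perp b$ almost surely, all moments of $(m,b)$ are finite, and $\mathbb E[mm^\top]\succ0$.

We use two examples. Under $\pi_R$, we have $b=0$ and $m$ uniform on the sphere of radius $R>0$. Under $\pi_{\mathsf S}$, the distribution of Shen et al., we have $\mu_0\sim\mathsf N(0,I)$ and $\mu_1=\Lambda^{1/2}U\Lambda^{-1/2}\mu_0$ for an independent Haar orthogonal $U$. The latter is admissible because $\mathbb E[mm^\top]\succeq\Lambda^{-1}/4$.

Let $T=y_{\mathsf q}\big(\frac1N\sum_iy_ix_i\big)^\top\Lambda^{-1}x_{\mathsf q}$. With the LDA weights, the model gives its preferred label probability $\sigma(2|T|)$, and that label is correct when $T>0$.

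**Theorem 3.2.** *With fresh queries, the following hold.*

1. *Let $d\ge3$ and $N\ge1$. For every equal-norm task and almost every $t>0$,*
$$\mathbb P\big(T>0\,\big|\,|T|=t\big)<\sigma(2t).$$
*Consequently, $A_N\ne I$ for every admissible $\pi$.*
2. *Let $d\le2$ and $N\ge2$. There is an $R>0$ such that $A_N=I$ under $\pi_R$.*

**Proof sketch for Theorem 3.2.** We write $T$ as one coordinate of a Gaussian vector plus noise that is symmetric given the norm of that vector. After an exponential change of measure, the coordinate is the projection of a uniform point on a sphere. Its density is proportional to $(1-x^2)^{(d-3)/2}$ after scaling, which is unimodal exactly when $d\ge3$. Unimodality gives the inequality. For $d\le2$, we show that close means favor shrinking the weights and distant means favor enlarging them. Appendix C contains the proof.

Part 1 holds task by task, so $\pi$ may depend on $N$ and $\Lambda$, and mixing prompt lengths does not help either. To measure the bias, define

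$$
\omega(r)=e^{-r^2/2}\,\mathbb E[Z^2\operatorname{sech}(rZ)],\qquad
\theta(r)=\frac{\mathbb E[Z^4\operatorname{sech}(rZ)]}{\mathbb E[Z^2\operatorname{sech}(rZ)]}.
$$

Both functions are positive and decreasing, and $\theta$ falls from $3$ to $0$.

**Theorem 3.3.** *For every admissible $\pi$ we have $A_N=I+\Gamma/N+O(N^{-2})$, where*

$$
-\mathbb E_\pi\big[\omega(r)\,m^\top\Gamma m\big]=\mathbb E_\pi\big[\omega(r)\big(d-3+\theta(r)+2\beta^2+\beta^4\big)\big].\tag{1}
$$

*Moreover:*

1. *If $d\ge3$, then $\Gamma\neq0$, and there is a $\kappa>0$ with $\|A_N-I\|\ge\kappa/N$ for all $N\ge1$.*
2. *For all $d\ge1$ and $R>0$, the minimum of $\|\Gamma\|$ over admissible distributions supported on $\{r\le R\}$ equals*
$$\max\{d-3+\theta(R),\,0\}/R^2 .$$
3. *Under $\pi_{\mathsf S}$, we have $\|\Gamma\|\ge2\sqrt d$ for every $d\ge1$ and every $\Lambda$.*

The proof is in Appendix D. The expansion follows the Taylor argument of Shen et al. The new step is identity (1), which prevents their leading term from vanishing.

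### 3.2 Training procedure with repeated queries

We keep the model and the cross-entropy loss, and change the training query.

**Definition 3.4.** In both schemes, the indices are chosen without looking at the inputs, and all demonstrations remain in the prompt.

- *Repeated query* ($N\ge2$, antipodal tasks). Choose $j$, set $(x_{\mathsf q},y_{\mathsf q})=(x_j,y_j)$, and train with $\rho=N-1$.
- *Recombined query* ($N\ge3$, arbitrary tasks). Choose $i\ne j$ with $y_i=y_j$, draw a uniform sign $y_{\mathsf q}$, and train with $\rho=N$ and
$$x_{\mathsf q}=\frac{y_{\mathsf q}}N\sum_{k=1}^Ny_kx_k+\frac{x_i-x_j}{\sqrt2}.$$

Neither scheme uses $\Lambda$ or the class means. Testing is unchanged, with $\rho=M$.

**Theorem 3.5.** *Let $\pi$ have finite fourth moments, and in the first scheme let it be supported on antipodal tasks. The label proportions may be arbitrary. In either scheme, for every $d\ge1$, the unique minimizer of the expected loss is*

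$$W^*=2\Lambda^{-1}.$$

*The loss is $l$-smooth for some finite $l$, and gradient descent with step size $1/l$ converges linearly to $W^*$ from every initialization.*

**Proof sketch for Theorem 3.5.** A Gaussian sample is its sample mean plus an independent residual. A repeated query is therefore centered at the very statistic that attention computes, and the model is exactly well specified. Prompt noise now acts as variation between tasks. See Appendix E.

**Remark 3.6.** The theorem allows a single training task, even pure noise with random labels. Fresh queries behave very differently. For a single antipodal task, $L_N(AO)=L_N(A)$ for every orthogonal $O$ fixing $m$, so $A_N$ vanishes on $m^\perp$ for every $N$.

Changing $\rho$ alone does not repair fresh queries. It multiplies $A_N$ by $\rho/N$, whereas (1) shows that the required correction under $\pi_R$ depends on $R$, and hence on the unknown covariance.

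### 3.3 In-context inference

**Corollary 3.7.** *Suppose $\pi$ is admissible and $d\ge3$, or $\pi=\pi_{\mathsf S}$. For almost every test mean difference and query, all large $N$ and all $M\ge1$, the fresh-query minimizer satisfies*

$$\mathbb E[\Delta]=\Theta\big(1/N+1/\sqrt M\big).$$

*The minimizers in Theorem 3.5 satisfy $\mathbb E[\Delta]=O(1/\sqrt M)$ for every equal-norm test task and query. The constants may depend on the test task and query.*

The fresh-query minimizer has the lowest cross-entropy on its own training distribution. Its bias matters on longer test prompts, or when the aim is to recover LDA. The next result gives the cost in data, for empirical risks with one query per prompt as in Shen et al.

**Corollary 3.8.** *Let $d\ge3$, let $\pi$ be admissible, and train on $B$ independent prompts.*

1. *With fresh queries, there are $\kappa,B_0>0$ such that for all $N\ge1$ and $B\ge B_0$, with probability at least $1/4$, every stationary point $\widehat A$ of the empirical risk satisfies*
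$$\|\widehat A-I\|\ge\kappa\big(N^{-1}+B^{-1/2}\big)\ge\kappa\,(NB)^{-1/3}.$$
2. *With recombined queries and $N=3$, the empirical minimizer exists with probability tending to one, and $\|\widehat A-I\|=O_{\mathbb P}\big((NB)^{-1/2}\big)$.*

Both corollaries are proved in Appendix F.

## 4 In-context multi-class classification

### 4.1 Training procedure with fresh queries

Shen et al. draw $\mu_1\sim\mathsf N(0,I)$ and set $\mu_k=\Lambda^{1/2}U_k\Lambda^{-1/2}\mu_1$ for independent Haar orthogonal $U_2,\dots,U_c$. They state the bound $\|G\|_{\max}=O(c/N)$. The factor $c$ is necessary.

**Theorem 4.1.** *For this task distribution there are $\kappa,c_0>0$, depending only on $d$ and $\Lambda$, such that for all $c\ge c_0$,*

$$\liminf_{N\to\infty}N\|A_N-I\|\ge\kappa c .$$

### 4.2 Training procedure with repeated queries

Take prompts with $n\ge2$ demonstrations per class, so $N=cn$, and set $\rho=N-c$. Without looking at the inputs, choose demonstrations $x_i,x_j$ from different classes $k,k'$. Run the model on each as a query, obtaining $\widehat y^{(i)}$ and $\widehat y^{(j)}$. We use the cross-entropy of the correct assignment against the swapped one:

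$$
-\log\frac{\widehat y^{(i)}_k\,\widehat y^{(j)}_{k'}}{\widehat y^{(i)}_k\,\widehat y^{(j)}_{k'}+\widehat y^{(i)}_{k'}\,\widehat y^{(j)}_{k}}.\tag{2}
$$

**Theorem 4.2.** *For every task distribution with finite fourth moments, the expectation of (2) has the unique minimizer $c\Lambda^{-1}$. Gradient descent converges to it linearly, as in Theorem 3.5. Its inference error is $\mathbb E[\Delta]=O(1/\sqrt M)$ for every equal-norm test task and query.*

Thus two demonstrations per class suffice, and the training means need not have equal norms. Appendix G proves both theorems.

## 5 Conclusion

With fresh queries and $d\ge3$, no admissible task distribution improves the binary $1/N$ rate. With queries built from the prompt, the term disappears at constant prompt length.

Some questions remain. Our multi-class lower bound covers one task distribution and large $c$, and we do not know whether Theorem 3.2 extends to all configurations of means. We also do not estimate how the linear convergence rate depends on $d$, $N$ and $\pi$.

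## References

- Aitchison, J., Habbema, J. D. F., and Kay, J. W. (1977). A critical comparison of two methods of statistical discrimination. *Applied Statistics* 26.
- Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *JRSS B* 32.
- Bratulić, J., et al. (2025). Unlocking in-context learning for natural datasets beyond language modelling. arXiv:2501.06256.
- Brown, T., et al. (2020). Language models are few-shot learners. *NeurIPS*.
- Cao, T., Law, M. T., and Fidler, S. (2020). A theoretical analysis of the number of shots in few-shot learning. *ICLR*.
- Chan, S., et al. (2022). Data distributional properties drive emergent in-context learning in transformers. *NeurIPS*.
- Copas, J. B. (1983). Regression, prediction and shrinkage. *JRSS B* 45.
- Frei, S., and Vardi, G. (2025). Trained transformer classifiers generalize and exhibit benign overfitting in-context. *ICLR*; arXiv:2410.01774.
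- Gabet, S., Boursier, E., and Boyer, C. (2026). Softmax attention on Gaussian mixtures: Linear when it can, selective when it must. arXiv:2610.11798.
- Garg, S., Tsipras, D., Liang, P., and Valiant, G. (2022). What can transformers learn in-context? *NeurIPS*.
- Magen, R., and Vardi, G. (2025). Transformers are almost optimal metalearners for linear classification. arXiv:2510.19797.
- Rysmakhanov, A., Letey, M., Lu, Y. M., Zavatone-Veth, J., and Pehlevan, C. (2026). In-context classification: Calibration and noise in linear attention with softmax readout. arXiv:2610.17061.
- Shen, W., Zhou, R., Yang, J., and Shen, C. (2025). On the training convergence of transformers for in-context classification of Gaussian mixtures. *ICML*; arXiv:2410.11778.
- Stefanski, L. A., and Carroll, R. J. (1985). Covariate measurement error in logistic regression. *Annals of Statistics* 13.
- Stefanski, L. A., and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* 74.
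- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Third Berkeley Symposium*.
- Yoon, D., and Yun, C. (2026). Transformers can learn multiclass classification in-context: Isotropy governs generalization. arXiv:2612.12209.
- Zhang, R., Frei, S., and Bartlett, P. L. (2024). Trained transformers learn linear models in-context. *JMLR* 25.

# Appendix

Appendix A reviews earlier work, and Appendix B collects notation and lemmas. Appendices C–F prove the binary results, and Appendix G proves the multi-class results.

## A Related work

**In-context classification.** The closest work is Shen et al. (2025), from which we take the model, the error measure and the expansion around the infinite-prompt loss. Frei and Vardi (2025), Magen and Vardi (2025), and Yoon and Yun (2026) bound the misclassification rate of the max-margin solution, which does not determine the predicted probabilities. Rysmakhanov et al. (2026) derive cavity predictions for calibration with a logistic teacher and isotropic tasks, when $N$ is proportional to $d$. Our binary lower bound holds at finite $N$ and $d$, for all admissible task distributions. Gabet et al. (2026) study LDA with softmax attention.

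**Shrinkage.** It has long been observed that plug-in discriminant probabilities tend to be too extreme (Aitchison et al., 1977). Dimension three is the familiar threshold for shrinkage in estimation and prediction (Stein, 1956; Copas, 1983). Cao et al. (2020) study how the number of training shots affects prototype classifiers. We are not aware of an earlier version of the pointwise inequality in Theorem 3.2 or of identity (1).

**Repetition and conditioning.** Chan et al. (2022) found empirically that bursty data promote ICL, and Bratulić et al. (2025) found that exact copies of the query help further. Removing nuisance parameters by conditioning on a sufficient statistic is classical (Andersen, 1970; Stefanski and Carroll, 1987). Our observation is that repeating the query turns the transformer's own loss into such a conditional likelihood.

## B Additional notations and useful lemmas

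From now on, inputs and means are multiplied by $\Lambda^{-1/2}$. The noise is then standard Gaussian, and $W$ is replaced by $cA$. Put

$$\ell(t)=\log(1+e^{-2t}),\qquad h(t)=t\operatorname{sech}t .$$

Then $\ell'(t)=-e^{-t}\operatorname{sech}t$ and $\ell''(t)=\operatorname{sech}^2t$. All derivatives of $\ell$ of positive order are bounded.

With fresh queries, $L_N(A)=\mathbb E\,\ell(p^\top Aq)$, where

$$
p=\frac1N\sum_iy_ix_i=m+\bar y\,b+\frac{\xi}{\sqrt N},\qquad q=y_{\mathsf q}x_{\mathsf q}=m+y_{\mathsf q}b+z .\tag{3}
$$

Here $\bar y$ is the average demonstration label and $\xi,z\sim\mathsf N(0,I)$. The variables $\bar y,y_{\mathsf q},\xi,z$ and the task are independent. We have $T=p^\top q$, and we define

$$
\Psi_N=\langle\nabla L_N(I),I\rangle=\mathbb E[T\ell'(T)]=-\mathbb E[e^{-T}h(T)].\tag{4}
$$

**Lemma B.1.** *Let $p,q$ be random vectors with finite fourth moments. Suppose that $\mathbb E[pp^\top]\succ0$ and that $q$ has a positive density given $p$. Then $\mathbb E\,\ell(p^\top Aq)$ has a bounded, continuous, positive definite Hessian and a unique minimizer. If $l$ bounds its Hessian in $W$, gradient descent on $W$ with step size $1/l$ converges linearly.*

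*Proof.* For $V\neq0$, the vector $V^\top p$ is nonzero with positive probability. Hence $p^\top Vq<0$ with positive probability. The Hessian form $\mathbb E[\ell''(p^\top Aq)(p^\top Vq)^2]$ is therefore positive, and it is at most $\|V\|_F^2\,\mathbb E[\|p\|^2\|q\|^2]$.

Since $\ell(t)\ge2\max\{-t,0\}$, compactness of the unit sphere shows that the loss is at least a positive multiple of $\|A\|_F$. So a unique minimizer $W^*$ exists.

Finally, $W^{t+1}-W^*=(I-H_t/l)(W^t-W^*)$, where $H_t$ is the average Hessian on the segment from $W^*$ to $W^t$. The iterates stay in a compact ball around $W^*$. On this ball the Hessian is at least some $\alpha>0$, so each step contracts by $1-\alpha/l$. ∎

**Lemma B.2.** *Let $f$ be convex and $C^2$, with $\nabla^2f\succeq\alpha I$ on the Frobenius unit ball around $A_0$. If $\|\nabla f(A_0)\|_F<\alpha$, then $f$ has a unique minimizer, within distance $\|\nabla f(A_0)\|_F/\alpha$ of $A_0$.*

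*Proof.* Along each ray from $A_0$, the derivative is positive beyond that distance. Within that distance, $f$ is strictly convex. ∎

**Lemma B.3.** *Fix $m\perp b$ and let $q$ be as in (3). Then $\mathbb E[\ell'(m^\top q)\,mq^\top]=0$.*

*Proof.* Assume $m\ne0$, and write $q=q_1m/r+q_\perp$ with $q_\perp\perp m$. Then $q_1\sim\mathsf N(r,1)$ is independent of the centered vector $q_\perp$, and

$$\mathbb E f(q_1)=e^{-r^2/2}\,\mathbb E[e^{rZ}f(Z)].\tag{5}$$

Thus $\mathbb E[\ell'(rq_1)q_1]=-e^{-r^2/2}\mathbb E[Z\operatorname{sech}(rZ)]=0$. ∎

## C Proof of Theorem 3.2

### C.1 Dimension at least three

Fix a task, and choose coordinates with $m=re_1$ and $b=\beta e_2$.

**Step 1: separating the label noise.** The terms of $T=\sum_ip_iq_i$ are independent, and the labels enter only the second. Write

$$p_2q_2=\frac{U_+^2-U_-^2}{2\sqrt N},\qquad U_\pm=\frac{\sqrt Np_2\pm q_2}{\sqrt2}.$$

Given the labels, $U_\pm$ are independent Gaussians with unit variance and squared means $\lambda_\pm=\beta^2(\sqrt N\bar y\pm y_{\mathsf q})^2/2$.

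A noncentral $\chi^2_1(\lambda)$ variable has the law of an independent sum $\chi_1^2+\chi^2_{2J}$, where $J\sim\mathrm{Poisson}(\lambda/2)$ and $\chi_0^2=0$. Apply this to $U_+^2$ and $U_-^2$. The central parts do not depend on the labels, and they reproduce the law of $p_2q_2$ at $\beta=0$. The remainder is

$$Y=\big(\chi^2_{2J_+}-\chi^2_{2J_-}\big)/(2\sqrt N).$$

It is independent of the central parts. It is also symmetric, because flipping $y_{\mathsf q}$ exchanges $\lambda_+$ and $\lambda_-$. Therefore

$$T\overset{d}{=}ru_1+\varepsilon,\qquad \varepsilon=\|u\|Z/\sqrt N+Y,$$

where $u\sim\mathsf N(re_1,I_d)$, $Z$ and $Y$ are independent. Given $u$ with $\|u\|=s>0$, the variable $\varepsilon$ has an even, positive density $\psi_s$ that depends on $u$ only through $s$.

**Step 2: comparing the two signs.** Let $f$ be the density of $T$. We claim that

$$e^{t}f(-t)>e^{-t}f(t)\quad\text{for almost every }t>0.\tag{6}$$

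If $r=0$, then $f$ is even and positive, which gives (6).

Let $r>0$. The density of $u$ with respect to $\mathsf N(0,I)$ is $e^{ru_1-r^2/2}$. Under $\mathsf N(0,I)$, given $\|u\|=s$, the variable $ru_1$ has density

$$\varphi_s(a)\propto(r^2s^2-a^2)^{(d-3)/2}\,\mathbf 1\{|a|<rs\}.$$

This density is even, and it is nonincreasing in $|a|$ because $d\ge3$. With $s\sim\chi_d$,

$$e^{-t}f(t)=e^{-r^2/2}\,\mathbb E_s\int_{\mathbb R} e^{-\varepsilon}\varphi_s(t-\varepsilon)\psi_s(\varepsilon)\,d\varepsilon .$$

Subtract this from the same formula at $-t$, and pair $\varepsilon$ with $-\varepsilon$. Whenever $f(\pm t)$ are finite,

$$
e^tf(-t)-e^{-t}f(t)=2e^{-r^2/2}\,\mathbb E_s\int_0^\infty\sinh(\varepsilon)\big[\varphi_s(t-\varepsilon)-\varphi_s(t+\varepsilon)\big]\psi_s(\varepsilon)\,d\varepsilon .
$$

The bracket is nonnegative since $|t-\varepsilon|<t+\varepsilon$. It is positive on the interval $|t-rs|<\varepsilon<t+rs$. This proves (6).

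**Step 3: conclusion.** Inequality (6) says that $f(t)/(f(t)+f(-t))<\sigma(2t)$. Since $h$ is odd and positive on $(0,\infty)$, it also gives

$$-\mathbb E[e^{-T}h(T)]=\int_0^\infty h(t)\big[e^tf(-t)-e^{-t}f(t)\big]dt>0 .$$

The integrals converge absolutely because $|e^{-t}h(t)|\le2|t|$. Averaging over $\pi$ yields $\Psi_N>0$, so $I$ is not stationary. ∎

### C.2 Dimension at most two

Under $\pi_R$, we have $L_N(OAO^\top)=L_N(A)$ for all orthogonal $O$. Hence $\nabla L_N(I)$ is a multiple of $I$, and it suffices to find $R>0$ with $\Psi_N=0$.

The quantity $\Psi_N$ is continuous in $R\ge0$. At $R=0$, the variable $T$ is symmetric, so $\Psi_N=\mathbb E[\sinh(T)h(T)]>0$. It remains to show that $\Psi_N<0$ for large $R$.

Integrating first over $p$ and then over $q$ gives, for complex $s$ with $|\operatorname{Re}s|<\sqrt N$,

$$\mathbb Ee^{sT}=(1-s^2/N)^{-d/2}\exp\Big(\frac{R^2(1+s)^2}{2(1-s^2/N)}-\frac{R^2}2\Big).$$

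Integrating by parts in $\operatorname{sech}t=\int_0^\infty\operatorname{sech}(\pi\lambda/2)\cos(\lambda t)\,d\lambda$ gives

$$h(t)=\int_0^\infty g(\lambda)\sin(\lambda t)\,d\lambda,\qquad g(\lambda)=\frac\pi2\operatorname{sech}\frac{\pi\lambda}2\tanh\frac{\pi\lambda}2 .$$

Since $N\ge2$, we have $\mathbb Ee^{-T}<\infty$, and Fubini's theorem applies. Take $s=-1+i\lambda$ and put $D=(N-1+\lambda^2+2i\lambda)/N$. Then

$$
-e^{R^2/2}\Psi_N=\int_0^\infty g(\lambda)\,|D|^{-d/2}\exp\Big(-\frac{R^2\lambda^2\operatorname{Re}D}{2|D|^2}\Big)\sin\phi\;d\lambda,
\qquad
\phi=\frac{R^2\lambda^3}{N|D|^2}-\frac d2\arg D .
$$

On $\lambda\ge1$, both $|D|$ and $\lambda^2\operatorname{Re}D/|D|^2$ are bounded away from zero, and $g$ is integrable. That range contributes $e^{-\Omega(R^2)}$.

On $\lambda\le1$, substitute $\lambda=\sqrt{D_0}\,v/R$, where $D_0=1-1/N$. As $R\to\infty$,

$$Rg(\lambda)\to\frac{\pi^2}4\sqrt{D_0}\,v,\qquad R\sin\phi\to\frac{v^3-d\cdot v}{N\sqrt{D_0}},$$

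and the exponential tends to $e^{-v^2/2}$. These three factors are bounded by $Cv$, $C(v+v^3)$ and $e^{-v^2/C}$, uniformly in $R$. Dominated convergence gives

$$
-R^3e^{R^2/2}\Psi_N\to\frac{\pi^2D_0^{(1-d)/2}}{4N}\int_0^\infty v^2(v^2-d)\,e^{-v^2/2}\,\mathrm dv=\frac{\pi^2D_0^{(1-d)/2}}{4N}\sqrt{\frac\pi2}\,(3-d).
$$

The limit is positive for $d\le2$. The intermediate value theorem completes the proof. ∎

## D Proof of Theorem 3.3

**The expansion.** Define

$$L_\infty(A)=\mathbb E\,\ell(m^\top Aq),\qquad Q(A)=\tfrac12\,\mathbb E\big[\ell''(m^\top Aq)\big(\|Aq\|^2+(b^\top Aq)^2\big)\big].$$

Given the task, $p-m$ is symmetric, independent of $q$, and has covariance $(I+bb^\top)/N$. Its $k$-th absolute moment is $O((1+\beta)^kN^{-k/2})$.

Expand $\ell'(p^\top Aq)pq^\top$ to third order in $p$ around $m$. The odd terms have mean zero. The fourth derivatives are bounded by a polynomial in $\|p\|$ and $\|q\|$. Hence, uniformly for bounded $A$,

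$$\nabla L_N(A)=\nabla L_\infty(A)+\nabla Q(A)/N+O(N^{-2}).\tag{7}$$

The mean value theorem similarly gives $\nabla^2L_N\to\nabla^2L_\infty$ uniformly on bounded sets.

By Lemmas B.1 and B.3, $H=\nabla^2L_\infty(I)$ is positive definite and $\nabla L_\infty(I)=0$. Set $\Gamma=-H^{-1}\nabla Q(I)$. Then (7) gives $\nabla L_N(I+\Gamma/N)=O(N^{-2})$. Lemma B.2 yields $A_N=I+\Gamma/N+O(N^{-2})$.

**The identity.** We evaluate $-\langle H\Gamma,I\rangle=\langle\nabla Q(I),I\rangle$ by computing the contribution of each task to each side. Suppose first that $r>0$, and split $q$ as in Lemma B.3. For even $f$, the factor $e^{rZ}$ in (5) may be replaced by $\cosh(rZ)$.

Since $q_\perp$ is centered, the contribution to $\langle H\Gamma,I\rangle$ is

$$\mathbb E[\ell''(rq_1)\,rq_1\,m^\top\Gamma q]=m^\top\Gamma m\;\mathbb E[q_1^2\operatorname{sech}^2(rq_1)]=\omega(r)\,m^\top\Gamma m .$$

For the other side, we use

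$$\ell''(t)+\tfrac t2\ell'''(t)=h'(t)\operatorname{sech}t,\qquad \mathbb E\big[\|q_\perp\|^2+(b^\top q_\perp)^2\big]=d-1+2\beta^2+\beta^4=:S .$$

Differentiating $Q(wI)$ at $w=1$ and applying (5), the contribution is

$$e^{-r^2/2}\,\mathbb E\big[h'(rZ)(Z^2+S)\big].$$

Now $h'(rx)$ is the derivative in $x$ of $x\operatorname{sech}(rx)$. Gaussian integration by parts turns the last display into

$$e^{-r^2/2}\,\mathbb E\big[Z^2\operatorname{sech}(rZ)(Z^2+S-2)\big]=\omega(r)\big(\theta(r)+S-2\big).$$

If $r=0$, the two contributions are $0$ and $d+2\beta^2+\beta^4$. These agree with the formulas above because $\omega(0)=1$ and $\theta(0)=3$. This proves (1).

**Properties of $\theta$.** Let $X>0$ have density proportional to $x^2\operatorname{sech}(rx)e^{-x^2/2}$. Then $\theta(r)=\mathbb EX^2$, and for $r>0$,

$$\theta'(r)=-\operatorname{Cov}\big(X^2,X\tanh(rX)\big)<0 .$$

The substitution $t=rx$ shows that $r^2\theta(r)$ has a finite limit, so $\theta(r)\to0$. Integration by parts gives $\theta(r)=3-r\,\mathbb E[X\tanh(rX)]\ge3-r^2\theta(r)$. Hence

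$$\theta(r)\ge3/(1+r^2).\tag{8}$$

**Part 1.** For $d\ge3$, the right side of (1) is positive, so $\Gamma\ne0$. By (7), this right side is the limit of $N\Psi_N$. Appendix C.1 gives $\Psi_N>0$ for every $N$. Thus, for some $\kappa_1>0$,

$$\Psi_N\ge\kappa_1/N\quad\text{for all }N\ge1.\tag{9}$$

Let $K=\sup_N\mathbb E[\|p\|^2\|q\|^2]<\infty$. Since $A_N$ is stationary and $\ell'$ is $1$-Lipschitz,

$$\Psi_N=\mathbb E\big[T\big(\ell'(T)-\ell'(p^\top A_Nq)\big)\big]\le K\|A_N-I\|.\tag{10}$$

Combining (9) and (10) proves the claim.

**Part 2.** If $r\le R$ almost surely, then (1) and the monotonicity of $\theta$ give $R^2\|\Gamma\|\ge d-3+\theta(R)$.

Under $\pi_R$, rotation invariance makes $\Gamma$ a multiple of $I$, so (1) gives $\Gamma=-(d-3+\theta(R))R^{-2}I$. This attains the bound when $d-3+\theta(R)\ge0$. Otherwise $\theta(R')=3-d$ for some $R'\in(0,R)$, and $\pi_{R'}$ has $\Gamma=0$.

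**Part 3.** Under $\pi_{\mathsf S}$, replacing $U$ by $-U$ exchanges $r$ and $\beta$. Put $j(x)=2x^2+x^4$. Since $\omega$ decreases and $j$ increases,

$$\mathbb E\big[\omega(r)(j(\beta)-j(r))\big]=\tfrac12\,\mathbb E\big[(\omega(r)-\omega(\beta))(j(\beta)-j(r))\big]\ge0 .$$

So replacing $\beta$ by $r$ can only decrease the right side of (1). With $s=r^2$, inequality (8) gives

$$d-3+\theta(r)+j(r)-2\sqrt d\,s\ \ge\ (\sqrt d-s)^2-\frac{s(1-2s)}{1+s}\ \ge\ 0 .$$

The last step is immediate for $s\ge1/2$. For $s<1/2$, it follows from $(\sqrt d-s)^2\ge1-2s$. Thus (1) yields $\|\Gamma\|\,\mathbb E[\omega(r)r^2]\ge2\sqrt d\,\mathbb E[\omega(r)r^2]$. ∎

## E Proof of Theorem 3.5

For each scheme, we find vectors $p,q$ such that the loss is $\ell(p^\top Aq)$ and

$$q\mid p\sim\mathsf N(p,I),\qquad\mathbb E[pp^\top]\succ0.\tag{11}$$

This is enough. Lemma B.3, applied conditionally with $(m,b)=(p,0)$, shows that $A=I$ is stationary. Lemma B.1 then gives uniqueness and linear convergence.

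Condition on the task, all labels and the chosen indices.

*Repeated query.* The vectors $v_i=y_ix_i$ are independent $\mathsf N(m,I)$. Let $\bar v$ be their mean, and put $\tau^2=(N-1)/N$. The residual $v_j-\bar v$ is $\mathsf N(0,\tau^2I)$ and independent of $\bar v$. Take $p=\bar v/\tau$ and $q=v_j/\tau$. The logit multiplied by $y_{\mathsf q}$ is

$$\frac{2N}{N-1}\,\bar v^\top Av_j=2p^\top Aq .$$

*Recombined query.* Take $p=\frac1N\sum_ky_kx_k$ and $q=y_{\mathsf q}x_{\mathsf q}$. Since $y_i=y_j$, the vector $q-p=y_{\mathsf q}(x_i-x_j)/\sqrt2$ is standard Gaussian. Its covariance with $p$ is proportional to $y_i-y_j=0$, so the two are independent. The signed logit is again $2p^\top Aq$.

In both cases, the conditional law of $q-p$ does not depend on the conditioning, and $p$ is a nondegenerate Gaussian. Hence (11) also holds unconditionally. ∎

## F Proofs of the corollaries

**Proof of Corollary 3.7.** Let $(m,b)$ now describe the test task, and let $x$ be the whitened query. The case $x=0$ has no error, so assume $x\ne0$. The true probability is $\sigma(2m^\top x)$. The prediction is $\sigma(2m^\top x+2\delta)$, where

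$$\delta=\delta_0+\bar y\,b^\top Ax+\xi^\top Ax/\sqrt M,\qquad\delta_0=m^\top(A-I)x .$$

Thus $\Delta$ lies between two positive constant multiples of $\min\{|\delta|,1\}$.

Suppose $\|A-I\|\le1/2$. Then $\mathbb E|\delta|\le|\delta_0|+O(M^{-1/2})$. The two random terms are independent and symmetric. So with probability at least $\frac12\mathbb P(Z\ge1)$,

$$|\delta|\ge|\delta_0|+\|x\|/(2\sqrt M).$$

Hence $\mathbb E\Delta=\Theta(|\delta_0|+M^{-1/2})$. For $A=I$ we have $\delta_0=0$. For $A=A_N$ we have $N\delta_0\to m^\top\Gamma x$, which is nonzero for almost every $(m,x)$ because $\Gamma\ne0$. ∎

**Proof of Corollary 3.8.** For part 1, let $X_\tau=T_\tau\ell'(T_\tau)$ for the $\tau$-th prompt. Its mean is at least $\kappa_1/N$ by (9), and its third absolute moment is bounded uniformly in $N$. Its variance is positive for each $N$ and converges to the positive variance of $m^\top q\,\ell'(m^\top q)$. The variance is therefore bounded away from zero.

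By the Berry–Esseen theorem, there are $\kappa_2,B_0>0$ such that for $B\ge B_0$, with probability at least $1/3$,

$$\frac1B\sum_\tau X_\tau\ge\frac{\kappa_1}N+\frac{\kappa_2}{\sqrt B}.$$

By Markov's inequality, $\frac1B\sum_\tau\|p_\tau\|^2\|q_\tau\|^2\le12K$ with probability at least $11/12$. Both events hold with probability at least $1/4$. The empirical version of (10) then gives the first inequality. The second is the weighted AM–GM inequality.

For part 2, the empirical gradient at $I$ averages centered, square-integrable matrices, so it is $O_{\mathbb P}(B^{-1/2})$. On $\|A-I\|_F\le1$, the empirical Hessian form is at least

$$\frac1B\sum_\tau\operatorname{sech}^2\big(2\|p_\tau\|\|q_\tau\|\big)\,(p_\tau^\top Vq_\tau)^2 .$$

This form does not depend on $A$, and it converges to a positive definite form by the law of large numbers. Lemma B.2 finishes the proof. ∎

## G Proofs for multi-class classification

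### G.1 Proof of Theorem 4.1

Let $q$ be the query and $y$ its class. Let $P$ have columns $p_k=\frac cN\sum_i(y_i)_kx_i$, so that the logits are $P^\top Aq$. Put

$$a_k=\mu_k^\top q,\qquad\zeta=\mathrm{softmax},\qquad F(a)=\sum_ka_k\zeta_k(a).$$

Since $\zeta(a)$ is the true posterior, $\mathbb E[p_y^\top q]=\mathbb E[a_y]=\mathbb EF(a)$. Hence

$$\Psi_N:=\langle\nabla L_N(I),I\rangle=\mathbb E\big[F(P^\top q)-F(a)\big].$$

Given the task and $q$, the vector $P^\top q$ averages $N$ independent vectors with mean $a$ and covariance $cC$, where

$$C=\operatorname{diag}(\|q\|^2+a_k^2)-aa^\top/c .$$

The third derivatives of $F$ grow at most linearly. Taylor's theorem therefore gives

$$N\Psi_N\to\frac c2\,\mathbb EJ_c,\qquad J_c=\operatorname{tr}\big(C\,\nabla^2F(a)\big).$$

Write $\tilde a_k=a_k-F(a)$. Direct differentiation yields

$$\partial_k^2F=\zeta_k(2+\tilde a_k)-2\zeta_k^2(1+\tilde a_k),\qquad a^\top\nabla^2F\,a=\sum_k\zeta_k\tilde a_k^2(2+\tilde a_k).$$

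Since $\sum_k\zeta_k\tilde a_k=0$,

$$
J_c=2\|q\|^2+2\sum_k\zeta_ka_k^2+\sum_k\zeta_ka_k^2\tilde a_k-2\sum_k\zeta_k^2(\|q\|^2+a_k^2)(1+\tilde a_k)-\frac1c\sum_k\zeta_k\tilde a_k^2(2+\tilde a_k).
$$

We now let $c\to\infty$. A common Haar rotation does not change $J_c$. After it, the means are independent and uniform on a sphere, given their common norm. By exchangeability we may take $y=1$, and use one query and one infinite sequence of means for all $c$.

Since $|a_k|\le\|\mu_1\|\|q\|$, the variable $|J_c|$ is bounded by a polynomial in $\|\mu_1\|$ and $\|q\|$ that does not depend on $c$. Also $\max_k\zeta_k\le e^{2\|\mu_1\|\|q\|}/c$, so the last two terms of $J_c$ tend to zero.

Given $\mu_1$ and $q$, the variables $a_2,a_3,\dots$ are independent copies of a bounded symmetric variable $X$. By the law of large numbers, the third term tends to $\operatorname{Cov}(X^2,X)$ under the law of $X$ tilted by $e^X$. Under that law, $\mathbb E[X\mid|X|]=|X|\tanh|X|$ increases with $|X|$, so the covariance is nonnegative.

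Dominated convergence gives $\lim_c\mathbb EJ_c\ge2\,\mathbb E\|q\|^2>2d$. Thus $\lim_NN\Psi_N\ge cd$ for all $c\ge c_0$.

It remains to pass to the minimizer. The derivative of $\langle\nabla L_N(A),I\rangle$ in a direction $V$ is

$$\mathbb E\operatorname{Cov}_{k\sim\zeta(P^\top Aq)}\big(p_k^\top Vq,\ p_k^\top q\big).$$

Its absolute value is at most $\|V\|\,\mathbb E[\max_k\|p_k\|^2\|q\|^2]$. As $N\to\infty$, this expectation tends to $K'=\mathbb E[\|\mu_1\|^2\|q\|^2]$, which does not depend on $c$. Integrating from the stationary point $A_N$ to $I$ gives

$$\liminf_{N\to\infty}N\|A_N-I\|\ge cd/K' .\qquad∎$$

### G.2 Proof of Theorem 4.2

Condition on the task, the labels and the chosen indices. Let $\bar x_k,\bar x_{k'}$ be the two class averages, and put

$$\bar v=\bar x_k-\bar x_{k'},\qquad v=x_i-x_j,\qquad\tau^2=2(n-1)/n .$$

Then $v-\bar v=(x_i-\bar x_k)-(x_j-\bar x_{k'})$ is $\mathsf N(0,\tau^2I)$ and independent of $\bar v$.

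Take $p=\bar v/\tau$ and $q=v/\tau$. The softmax denominators cancel in (2), so the fraction there equals

$$\sigma\Big(\frac{cn}{N-c}\,\bar v^\top Av\Big)=\sigma(2p^\top Aq).$$

Thus (11) holds, and the claims about training follow as in Appendix E.

At test time with $A=I$, each logit is an unbiased average of $M$ independent terms with finite variance, whose mean is the true logit $\mu_k^\top q$. Since softmax is Lipschitz, $\mathbb E\Delta=O(1/\sqrt M)$. ∎
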